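# Sharp Worst-Case Bounds for Accelerated Projection Methods with Memory for Linear Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ACEOP of Echebest, Guardarucci, Scolnik and Vacchino (2005) solves a consistent system $Ax\le b$ by projecting onto an aggregate of the violated constraints, intersected with the previous separating halfspace. On linear equations it is a conjugate gradient method and reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is $\|A\|$ times the error bound constant of the system. We prove that on inequalities its worst case is $\Theta(\kappa^2\log(1/\varepsilon))$, even if all earlier aggregated and separating halfspaces are stored. If the iterate is projected exactly onto all constraints violated in the last $M$ iterations, the worst case is $\Theta((\kappa^2/M+\kappa^{4/3})\log(1/\varepsilon))$. Thus not even unlimited memory restores the conjugate gradient rate. When the separating halfspaces are stored too, a projection onto the deeper hyperplane of Echebest et al., repeated with a period chosen from $M$ and $\kappa$, replaces $\kappa^{4/3}$ by $\kappa$. This bound is also sharp. The results concern unrelaxed projections and equal aggregation weights, and the worst case is taken over all dimensions.

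**Keywords:** projected aggregation methods, exact projections, memory, Hoffman constant, lower bounds

Many methods for the linear feasibility problem move the current point to its projection onto a simple set containing all the solutions. In the Projected Aggregation Methods this set is a halfspace obtained by combining violated constraints (Yang and Murty, 1992; Kiwiel, 1995; García-Palomares and González-Castaño, 1998). Echebest et al. (2004, 2005) added two devices. The first keeps the new iterate in the previous separating halfspace, by a deflection of the kind used by Camerini, Fratta, and Maffioli (1975). The second extracts a deeper separating hyperplane from a run of inner projections. Their algorithm ACEOP uses the first device, and ACIOP uses both. They proved that an accelerated step is at least as good as a plain step from the same point, and observed large savings in their experiments.

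We ask how much these devices can gain over a whole run, and how much more could be gained by storing more constraints. Let $\kappa$ be the condition number defined in (1) below, and count the iterations needed to halve the error. The usual error bound argument gives $O(\kappa^2)$ without any acceleration (see, for example, Leventhal and Lewis, 2010). On equations ACEOP is the conjugate gradient method of Craig (1955), which needs $O(\kappa)$. The order $\kappa$ is attainable on inequalities too, by a restarted fast gradient method (Necoara, Nesterov, and Glineur, 2019).

For unrelaxed projections, equal aggregation weights and unrestricted dimension, we prove that the worst case of ACEOP is of order $\kappa^2$, however many of its earlier halfspaces are kept. Projecting exactly onto the individual constraints violated in the last $M$ iterations gains a factor $M$, but only until the count reaches $\kappa^{4/3}$. Beyond that point more memory gains nothing. Suitably spaced projections onto the deeper hyperplane remove this barrier.

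The method that stores individual constraints is the mass projection algorithm of Pang (2015, Algorithm 5.1), applied to halfspaces. Pang proved local superlinear convergence in a fixed dimension, given enough memory and a regularity condition. Goujaud, Taylor, and Dieuleveut (2022) wrote Craig's method in terms of Polyak steps and left its behaviour beyond quadratics open. The closest lower bound known to us is due to Kuruzov, Dorofeev, and Gasnikov (2026). They minimize a smooth strongly convex function exactly over the span of the last $M$ gradients and steps. In our notation, they show that order $\kappa^2/M$ iterations can be needed for $M$ up to a multiple of $\kappa$, and that a window of order $\kappa$ gives full acceleration. Their results do not cover projection methods, for which we find that long windows behave differently.

Section 1 describes the algorithms and proves the upper bounds. Section 2 constructs the worst-case problems and collects the results in Theorem 1. Section 3 contains the conclusions.

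## 1. Algorithms and convergence properties

Let $C=\{x\in\mathbb R^n: Ax\le b\}$ be non-empty, and let the rows $a_i^T$ of $A\in\mathbb R^{m\times n}$ have unit norm. Norms are Euclidean or spectral, and $P_U$ is the projection onto $U$. Put $r(x)=(Ax-b)_+$ and $\Delta(x)=\|x-P_C(x)\|$. By Hoffman (1952) there is a least constant $\mu$, depending on $A$ and $b$, such that $\Delta(x)\le\mu\|r(x)\|$ for all $x$. The condition number is

$$\kappa(A,b)=\mu\|A\|\ge 1. \tag{1}$$

Throughout this section $\kappa\ge\kappa(A,b)$.

Each iterate $x^k$ supplies three sets:

$$
\begin{aligned}
S^k&=\{x: a_i^Tx\le b_i \text{ for all } i \text{ with } a_i^Tx^k>b_i\},\\
H^k&=\{x: r(x^k)^T(Ax-b)\le 0\},\\
T^k&=\{x:(x^k-x^{k-1})^T(x-x^k)\ge0\},\qquad T^0=\mathbb R^n .
\end{aligned}
$$

The halfspace $H^k\supset S^k$ comes from averaging the projections onto the violated constraints with equal weights. The set $T^k$ is the separating halfspace of the last step. For $M\in\{0,1,\dots,\infty\}$ define

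$$V^k=\bigcap_{j\ge0,\;k-M<j\le k}S^j,\qquad F^k=V^k\cap\bigcap_{j=0}^k(H^j\cap T^j),$$

with $V^k=\mathbb R^n$ when $M=0$. Thus $M$ limits only the storage of individual constraints.

**Algorithm 1.** Scheme with memory $M$ (*k-th iteration*). Given $x^k\notin C$:

- Choose, by any rule, a closed convex set $K^k$ with $F^k\subset K^k\subset H^k$.
- Compute $x^{k+1}=P_{K^k}(x^k)$.

We call a scheme *accelerated* if $K^k\subset T^k$ for all $k$. For $M\ge1$, the choice $K^k=V^k$ is the mass projection algorithm, denoted MP($M$).

**Remark 1.** Echebest et al. (2005) use the norm defined by $G=\mathrm{diag}(1/s_j)$, where $s_j$ counts the nonzero entries of column $j$. The substitution $x\mapsto G^{1/2}x$, followed by normalization of the rows, makes these oblique projections orthogonal. Our upper bounds then apply to the transformed system. The matrices in our lower bounds have no zero entries, so $G=I/m$ and the oblique and orthogonal algorithms coincide on them.

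We use two standard facts.

**(P1)** If $y$ belongs to a polyhedron $U$, and $x-y$ is a nonnegative combination of outer normals of constraints active at $y$, then $y=P_U(x)$.

**(P2)** If $F\subset K\subset U$ and $P_U(x)\in F$, then $P_K(x)=P_U(x)$.

**Lemma 1.** Every scheme satisfies $C\subset F^k$ and

(i) $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2$ for all $z\in C$;

(ii) $\|r(x^k)\|\le\|A\|\,\|x^{k+1}-x^k\|$;

(iii) $\Delta(x^{k+1})^2\le(1-\kappa^{-2})\Delta(x^k)^2$.

*Proof.* If $C\subset T^j$ for $j\le k$, then $C\subset F^k\subset K^k$. The variational inequality of the projection gives $K^k\subset T^{k+1}$. This proves the inclusion by induction, and also (i). Since $x^{k+1}\in H^k$, we have $\|r(x^k)\|^2\le r(x^k)^TA(x^k-x^{k+1})$, which gives (ii). Hence $\Delta(x^k)\le\kappa\|x^{k+1}-x^k\|$, and (iii) follows from (i). □

Put $g=A^Tr(x^k)$ and $v=x^k-x^{k-1}$, with $v=0$ for $k=0$. With the equal weights used by its authors, the ACEOP iteration reads

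$$x^{k+1}=x^k-\frac{\|r(x^k)\|^2}{\|\tilde g\|^2}\,\tilde g,\qquad 
\tilde g=\begin{cases}g-\dfrac{g^Tv}{\|v\|^2}\,v&\text{if } g^Tv>0,\\[2mm] g&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 2.** ACEOP is the accelerated scheme with memory $0$ given by $K^k=H^k\cap T^k$.

*Proof.* We have $H^k=\{x:g^T(x-x^k)\le-\|r(x^k)\|^2\}$, and $\tilde g\neq0$ because $H^k\cap T^k\supset C$ is non-empty. If $g^Tv\le0$, the point (2) is $P_{H^k}(x^k)$ and lies in $T^k$. Otherwise it lies on both boundaries, and $x^k-x^{k+1}$ is a positive combination of $g$ and $-v$. Then (P1) applies. □

### 1.1. Exact projections onto the stored constraints

For integers $j\ge0$ and $\ell\ge1$ write

$$d=x^{j+\ell}-x^j,\qquad \gamma=\sum_{i=j}^{j+\ell-1}\|x^{i+1}-x^i\|^2,\qquad \bar x=\frac1\ell\sum_{i=j}^{j+\ell-1}x^i .$$

**Lemma 3.** If $K^k\subset V^k$ for all $k$ and $\ell\le M$, then $\Delta(\bar x)\le\kappa\sqrt\gamma/\ell$.

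*Proof.* For $j\le i<i'<j+\ell$ we have $x^{i'}\in V^{i'-1}\subset S^i$. Hence the vectors $r(x^i)$, $j\le i<j+\ell$, have disjoint supports. By convexity, $0\le r(\bar x)\le\ell^{-1}\sum_i r(x^i)$. Lemma 1(ii) now gives

$$\|r(\bar x)\|^2\le\ell^{-2}\sum_i\|r(x^i)\|^2\le\|A\|^2\gamma/\ell^2,$$

and the result follows from (1). □

**Lemma 4.** Under the same hypotheses,

$$\Delta(x^{j+\ell})^2\le\Big(1-\frac1{2(\ell+\kappa^2/\ell^2)}\Big)\Delta(x^j)^2 .$$

*Proof.* The Cauchy–Schwarz inequality gives $\|x^j-\bar x\|\le\sqrt{\ell\gamma}$. By Lemma 3, $\Delta(x^j)^2\le2\gamma(\ell+\kappa^2/\ell^2)$. By Lemma 1(i), $\Delta(x^{j+\ell})^2\le\Delta(x^j)^2-\gamma$. □

Halving the error therefore costs $O(\ell^2+\kappa^2/\ell)$ iterations. The two terms balance at $\ell=\kappa^{2/3}$, which is the origin of the exponent $4/3$.

### 1.2. Correction by the deeper hyperplane

Summing Lemma 1(i) shows that

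$$d^T(z-x^j)\ge(\|d\|^2+\gamma)/2\qquad\text{for all } z\in C. \tag{3}$$

This is the halfspace of Lemma 10 in Echebest et al. (2005). A *correction* replaces $x^{j+\ell}$ by the projection of $x^j$ onto it,

$$\hat x=x^j+\frac{\|d\|^2+\gamma}{2\|d\|^2}\,d. \tag{4}$$

It is allowed whenever no iterate strictly between $x^j$ and $x^{j+\ell}$ has been corrected. The set $T^{j+\ell}$ is formed before the replacement, and $S^{j+\ell}$ and $H^{j+\ell}$ after it. All the sets still contain $C$, so Lemmas 1 and 3 hold between consecutive corrections.

**Algorithm 2.** Given $M\ge1$ and an integer $1\le\ell\le M$, repeat:

- Starting from the current point $x^j$, perform $\ell$ iterations of Algorithm 1 with $K^k=F^k$.
- Replace $x^{j+\ell}$ by (4).

**Lemma 5.** Each cycle of Algorithm 2 satisfies $\Delta(\hat x)^2\le\big(1-(4+\kappa/\ell)^{-2}\big)\Delta(x^j)^2$.

*Proof.* Let $y$ be $x^{j+\ell}$ before the correction. For $j<i<j+\ell$ we have $y\in T^i$, so $\|y-x^i\|\le\|y-x^{i-1}\|$. Hence $\|y-\bar x\|\le\|d\|$ and $\|x^j-\bar x\|\le2\|d\|$. The length $\lambda=\|\hat x-x^j\|=(\|d\|^2+\gamma)/(2\|d\|)$ is at least $\|d\|/2$ and at least $\sqrt\gamma$. Lemma 3 therefore gives $\Delta(x^j)\le(4+\kappa/\ell)\lambda$. Finally, (3) gives $\Delta(\hat x)^2\le\Delta(x^j)^2-\lambda^2$. □

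## 2. Worst-case problems

We first prescribe the Gram matrix of the iterates, as in performance estimation (Drori and Teboulle, 2014), and then choose the constraints. Fact (P2) will force a whole class of schemes to follow one trajectory. Kuruzov et al. (2026, Lemma 4.4) use the analogous device for subspace methods.

Let $W$ be a positive definite matrix with unit diagonal, indexed by $0,\dots,N$. Let $\xi^k$ and $u^k$ be the columns of $X=W^{1/2}$ and of $X^{-1}$, respectively. Then

$$(\xi^j)^T\xi^k=W_{jk},\qquad (u^j)^T\xi^k=\delta_{jk},\qquad u^k=\sum_j(W^{-1})_{jk}\,\xi^j .$$

Every vector $a$ equals $\sum_j(a^T\xi^j)u^j$. We write $w=X^{-1}x$, so that $\|x\|^2=w^TWw$.

Our systems have the form $Rw\le0$, that is, $A_0x\le0$ with $A_0=RX^{-1}$. Column $k$ of $R$ lists the values of the constraints at $\xi^k$. The next lemma allows us to ignore the normalization of the rows.

**Lemma 6.** Suppose that $\|x\|\le\mu_0\|(A_0x)_+\|$ for all $x$, and put $\kappa_0=\mu_0\|A_0\|$. There are a system $Ax\le0$ and a linear isometric embedding $E$ with the following properties.

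(i) $A$ has unit rows and no zero entries, $C=\{0\}$, and $\kappa(A,0)\le2\kappa_0$.

(ii) Let $U$ be a non-empty intersection of sets $S^j,H^j,T^j$ formed from $A_0$ and points $y^j$. Let $U'$ be the corresponding intersection formed from $A$ and the points $Ey^j$. Then $Ex\in U'$ if and only if $x\in U$, and $P_{U'}(Ex)=EP_U(x)$.

*Proof.* Scale $A_0$ so that $\|A_0\|=1$, and hence $\mu_0=\kappa_0\ge1$. For each row $a_i^T$ introduce a variable $t_i$, and replace the row by the four unit rows

$$a_i^Tx\pm\sqrt{1-\|a_i\|^2}\;t_i\le0,\qquad \pm t_i\le0 .$$

The new matrix has norm at most $2$. Its residual satisfies

$$\|r(x,t)\|^2\ge\|(A_0x)_+\|^2+\|t\|^2\ge\|(x,t)\|^2/\kappa_0^2 .$$

Put $Ex=(x,0)$. The set $U'$ is invariant under $t\mapsto-t$, and its section at $t=0$ is $U$. By uniqueness, $P_{U'}(x,0)$ lies in that section, which proves (ii). Finally, a generic orthogonal change of variables makes every entry of the matrix nonzero and preserves the other properties. □

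### 2.1. Accelerated schemes

Let $0<\rho<1$, $\Lambda=(1+\rho)/(1-\rho)$, and

$$W_{jk}=\rho^{|j-k|}. \tag{5}$$

Direct multiplication shows that $(1-\rho^2)W^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and adjacent entries $-\rho$. The absolute row sums of $W$ and $W^{-1}$ are at most $\Lambda$, so the eigenvalues of $W$ lie in $[\Lambda^{-1},\Lambda]$.

We need constraints that are violated often, but never twice within $M$ steps. They come from a standard finitely dependent process (cf. Liggett, Schonmann, and Stacey, 1997).

**Lemma 7.** Let $1\le M<\infty$ and $\nu=\frac1{4M}\big(1-\frac1{4M}\big)^M$, so that $\frac3{16M}\le\nu\le\frac1{4M}$. There is a matrix $B$ with nonnegative entries such that $\Gamma=B^TB$ satisfies

$$\Gamma_{jk}=\begin{cases}1,& j=k,\\ 0,&0<|j-k|\le M,\\ \nu W_{jk},&|j-k|>M.\end{cases}$$

*Proof.* Let $\zeta_0,\dots,\zeta_{N+M}$ be independent Bernoulli variables with mean $1/(4M)$, and put $\chi_k=\zeta_k\prod_{i=1}^M(1-\zeta_{k+i})$. In the three cases listed, $\mathbb E[\chi_j\chi_k]$ equals $\nu$, $0$ and $\nu^2$, respectively.

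Define nonnegative vectors $z^0,\dots,z^N$ as follows. Let $z^0_k=\rho^k$. For $s\ge1$, let $z^s_k=\sqrt{1-\rho^2}\,\rho^{k-s}$ if $k\ge s$, and $z^s_k=0$ otherwise. A geometric sum gives $W=\sum_s z^s(z^s)^T$. The required matrix is therefore

$$\Gamma=\nu^{-1}\sum_s\mathbb E\big[(z^s\circ\chi)(z^s\circ\chi)^T\big],$$

where $\circ$ is the entrywise product. This is a finite sum of matrices $\beta\beta^T$ with $\beta\ge0$. Take these vectors $\beta^T$ as the rows of $B$. □

**Lemma 8.** Let $M,N\ge1$ be integers and $0<\rho<1$. There is a system with unit rows, no zero entries, $C=\{0\}$ and

$$\kappa(A,0)^2\le\min\{172M\Lambda,\;128\Lambda^2\}$$

with the following property. From a suitable starting point, all accelerated schemes with memory $M$, with or without corrections, generate the same iterates $x^0,\dots,x^N$, and $\|x^k\|=\rho^k$.

*Proof.* Use (5), and set

$$R=\begin{pmatrix}B\\-B\\2I-\Gamma\end{pmatrix},\qquad y^k=\rho^k\xi^k,\qquad p^k=y^{k+1}-y^k,\qquad p^{-1}=0 .$$

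*The trajectory.* Form the sets of Section 1 from the points $y^k$. The positive part of $Re_k$ has blocks $Be_k$, $0$ and $e_k$. Hence

$$R^T(Re_k)_+=\Gamma e_k+(2I-\Gamma)e_k=2e_k,$$

and so $H^k=\{x:(u^k)^Tx\le0\}$. The zeros of $\Gamma$ and the nonnegativity of $B$ imply that

$$\text{a row violated at } y^k \text{ vanishes at } \xi^j \text{ whenever } 0<|j-k|\le M. \tag{6}$$

Moreover, (5) gives

$$(p^k)^T\xi^j=0\qquad\text{for } j>k. \tag{7}$$

Let $k<N$. The point $y^{k+1}$ lies in $V^k$ by (6). It satisfies the inequalities defining $H^j$ and $T^j$ with equality for all $j\le k$, by biorthogonality and (7). Thus $y^{k+1}\in F^k$. The formula for $W^{-1}$ gives

$$y^k-y^{k+1}=(1-\rho^2)\rho^k\,u^k+\rho^2(-p^{k-1}).$$

By (P1), $y^{k+1}=P_{H^k\cap T^k}(y^k)$.

These relations pass to the system of Lemma 6. By (P2) and induction, every accelerated scheme started at $Ey^0$ generates the points $Ey^k$. By (7) the steps are mutually orthogonal. Hence $\|d\|^2=\gamma$ in (4), and corrections change nothing.

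*The condition number.* Write $\Gamma=\nu W+I-Z$, where $Z_{jk}=\nu W_{jk}$ for $|j-k|\le M$ and $Z_{jk}=0$ otherwise. Then $\|Z\|\le(2M+1)\nu\le3/4$, and

$$\|Bw\|^2=\nu\|x\|^2+w^T(I-Z)w .$$

Consequently

$$\Big(\nu+\frac1{4\Lambda}\Big)\|x\|^2\le\|Bw\|^2\le2\Lambda\|x\|^2 .$$

Since $\|(A_0x)_+\|\ge\|Bw\|$, we may take $\mu_0^2=\min\{16M/3,\,4\Lambda\}$. Both $\|w\|$ and $\|Ww\|$ are at most $\sqrt\Lambda\,\|x\|$, so

$$\|(2I-\Gamma)w\|=\|(I+Z)w-\nu Ww\|\le2\sqrt\Lambda\,\|x\| .$$

Thus $\|A_0\|^2\le8\Lambda$, and Lemma 6(i) gives the stated bound. □

**Remark 2.** The first two blocks of $R$ are the equations $Bw=0$, whose only solution is $0$. On them alone, iteration (2) would be a conjugate gradient method. The loss of that rate is caused by the third block, which consists of redundant inequalities.

The same example applies to ACIOP. That algorithm splits the violated constraints into $q$ blocks and runs ACEOP on each block from $x^k$. It then takes a convex combination of the $q$ resulting halfspaces (3), and makes the deflected step toward it.

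**Lemma 9.** Fix $q\ge1$. Consider ACIOP with relaxation parameter $1$ and tolerance $\theta=0$, so that only strictly violated rows are used. Suppose that these rows are split into $q$ consecutive blocks of equal size whenever $q$ divides their number. Then the conclusion of Lemma 8 with $M=1$ holds for ACIOP, for any block weights and any inner stopping rule that makes at least one step.

*Proof.* Repeat the list of rows from Lemma 8 $q$ times. This changes neither the condition number nor the sets $S^k,H^k,T^k$. Each block is now one copy of the violated rows, so its first inner iterate is $P_{H^k}(x^k)$. In the original coordinates,

$$P_{H^k}(y^k)=\rho^k\big(\xi^k-u^k/(W^{-1})_{kk}\big).$$

This is a linear combination of the $\xi^j$ with $|j-k|=1$. By (6) and Lemma 6(ii) it satisfies the whole block, and the inner iteration stops. Every block thus returns the halfspace $H^k$, and the outer step is (2). □

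### 2.2. Exact projections onto the stored constraints

To attain the bound of Lemma 4 we need steps that stay positively correlated for about $\kappa^{2/3}$ iterations. We replace (5) by a smoother correlation of finite range.

**Lemma 10.** Let $\tau\ge6$ be an integer. There are a number $\rho\in[1-17/\tau^2,\,1)$ and an even sequence $(c_l)_{l\in\mathbb Z}$ such that

(i) $c_0=1$, $c_1=\rho$, and $c_l=0$ for $l\ge\tau-1$;

(ii) $0\le c_{l+1}\le\rho c_l$ for all $l\ge0$;

(iii) for every $N$, the eigenvalues of $W=(c_{j-k})_{j,k=0}^N$ lie in $[6/\tau^2,\,2\tau]$.

*Proof.* Let $\varphi=\pi/\tau$. Put $f_j=\sin j\varphi$ for $0\le j\le\tau$, and $f_j=0$ otherwise. Define $h_l=\frac2\tau\sum_jf_jf_{j+l}$. Then $h$ is even, $h_0=1$, $h_l>0$ for $|l|\le\tau-2$, and $h_l=0$ otherwise. We have

$$f_{j+1}+f_{j-1}=2\cos\varphi\,f_j+\sin\varphi\,(\delta_{j0}+\delta_{j\tau}).$$

Multiplying by $f_j$ or by $f_{j-1}$ and summing gives

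$$h_1=\cos\varphi,\qquad h_2=(1-\eta)\cos^2\varphi,\qquad\text{where }\eta=(1-2/\tau)\tan^2\varphi .$$

Since $\pi/\tau\le\tan\varphi\le2\sqrt3/\tau$, we have $6/\tau^2\le\eta\le12/\tau^2$. Set

$$\rho=(1-\eta)\cos\varphi,\qquad c_0=1,\qquad c_l=(1-\eta)h_l\quad(l\ne0).$$

Then $\rho\ge1-\eta-\varphi^2/2\ge1-17/\tau^2$, and (i) holds.

The sequence $f$ is log-concave, because $f_j^2-f_{j-1}f_{j+1}=\sin^2\varphi$ for $0<j<\tau$. The convolution of two finite positive log-concave sequences is log-concave (Hoggar, 1974). Hence $h$ is log-concave, and $h_{l+1}\le(h_2/h_1)h_l=\rho h_l$ for $l\ge1$. This proves (ii).

Finally, $W=\eta I+(1-\eta)(h_{j-k})$, and $(h_{j-k})$ is a Gram matrix of shifts of $\sqrt{2/\tau}\,f$. The row sums of $W$ are less than $2\tau$. This proves (iii). □

**Lemma 11.** Let $\tau$ and $\rho$ be as in Lemma 10, and let $N\ge1$. There is a system with unit rows, no zero entries, $C=\{0\}$ and $\kappa(A,0)\le2\tau^{3/2}$ with the following property. From a suitable starting point, every scheme with memory $M\in[\tau,\infty]$, with $K^k\subset V^k$ and without corrections, satisfies $\|x^k\|=\rho^k$ for $k\le N$.

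*Proof.* Use the matrix $W$ of Lemma 10, and put $y^k=\rho^k\xi^k$. For $0\le k<N$ and $0\le j\le N$ define

$$Y_{kj}=(\xi^k-\rho\xi^{k+1})^T\xi^j=c_{k-j}-\rho c_{k+1-j}.$$

By Lemma 10,

$$
\begin{gathered}
Y_{kj}=0\ \ (j\le k-\tau+1),\qquad Y_{kj}\ge0\ \ (j<k),\qquad Y_{kk}=1-\rho^2,\\
Y_{k,k+1}=0,\qquad Y_{kj}\le0\ \ (j>k+1).
\end{gathered}\tag{8}
$$

Let $\hat Y$ be obtained from $Y$ by setting the entries with $j<k$ to zero, and take

$$R=\begin{pmatrix}I\\-I\\ \hat Y\end{pmatrix}.$$

The constraint normals are $\pm u^j$ and $v^k=\sum_{j\ge k}Y_{kj}u^j$.

*The trajectory.* Let $k<N$. By (8), the rows violated at $y^k$ are exactly $u^k$ and $v^k$, and neither is violated at any other $y^j$. Hence $y^{k+1}\in S^j\subset H^j$ for all $j\le k$. For $j<k$,

$$(y^{j+1}-y^j)^T(y^{k+1}-y^{j+1})=-\rho^{j+k+1}Y_{j,k+1}\ge0,$$

so $y^{k+1}\in T^{j+1}$. Therefore $y^{k+1}\in F^k$. Moreover,

$$y^k-y^{k+1}=\rho^k\sum_jY_{kj}u^j=\rho^k\Big(v^k+\sum_{j<k}Y_{kj}u^j\Big).$$

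The coefficients on the right are nonnegative. By (8) and $M\ge\tau$, every row with a nonzero coefficient is stored in $V^k$ and vanishes at $y^{k+1}$. Thus $y^{k+1}=P_{V^k}(y^k)$ by (P1). Lemma 6(ii) and (P2) show that all the schemes in question generate the points $Ey^k$.

*The condition number.* The absolute row and column sums of $\hat Y$ are at most

$$(1-\rho^2)+\sum_{l\ge2}(\rho c_{l-1}-c_l)\le(1-\rho^2)+\rho c_1=1 .$$

Hence $\|\hat Y\|\le1$, and Lemma 10(iii) gives

$$\|A_0x\|^2\le3\|w\|^2\le\frac{\tau^2}{2}\|x\|^2,\qquad \|(A_0x)_+\|^2\ge\|w\|^2\ge\frac{\|x\|^2}{2\tau}.$$

Lemma 6 therefore applies with $\kappa_0^2\le\tau^3$. □

For short memories MP($M$) needs a separate example, since it does not use $T^k$.

**Lemma 12.** Let $1\le M<\infty$, $0<\rho<1$ and $\Lambda=(1+\rho)/(1-\rho)$. There is a system with unit rows, no zero entries, $C=\{0\}$ and $\kappa(A,0)^2\le16M\Lambda$ on which MP($M$), from a suitable unit starting point, satisfies $\|x^k\|\ge\rho^{2k}$ for all $k$.

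*Proof.* Use (5) with $N=M$, and take the rows $\pm u^j$. The eigenvalues of $W$ lie in $[\Lambda^{-1},M+1]$, so we may take $\kappa_0^2\le2(M+1)\Lambda\le4M\Lambda$.

For $k=s(M+1)+i$ with $0\le i\le M$, put $y^k=\rho^{2Ms+i}\xi^i$. The only row violated at $y^k$ is $u^i$. Therefore all rows stored in $V^k$ vanish at $y^{k+1}$. The vector $y^k-y^{k+1}$ is a positive multiple of

$$\xi^i-\rho\xi^{i+1}=(1-\rho^2)\sum_{j=0}^i\rho^{i-j}u^j\qquad\text{if } i<M,$$

and of

$$\xi^M-\rho^M\xi^0=\sum_{j=1}^M(\rho^{M-j}-\rho^{M+j})u^j\qquad\text{if } i=M .$$

Both are nonnegative combinations of stored rows, so $y^{k+1}=P_{V^k}(y^k)$. Since $2Ms+i\le2k$, Lemma 6 completes the proof. □

### 2.3. Worst-case complexity

For a given method, consider the first index $k$ with $\Delta(x^k)\le\varepsilon\Delta(x^0)$. Let $\mathcal I(\kappa,\varepsilon)$ be its supremum over all starting points and all consistent systems, of any size, with unit rows and $\kappa(A,b)\le\kappa$.

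**Theorem 1.** Let $\kappa\ge30$, $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. The following bounds hold with absolute constants.

(i) For $0\le M\le\infty$, every accelerated scheme with memory $M$, with or without corrections, satisfies

$$\mathcal I(\kappa,\varepsilon)=\Omega\Big(\Big(\frac{\kappa^2}{M+1}+\kappa\Big)L\Big).$$

(ii) ACEOP, and every other accelerated scheme with memory $0$ and no corrections, satisfies $\mathcal I(\kappa,\varepsilon)=\Theta(\kappa^2L)$. Under the conditions of Lemma 9, ACIOP satisfies $\mathcal I(\kappa,\varepsilon)=\Omega(\kappa^2L)$.

(iii) Let $1\le M\le\infty$. Then MP($M$), and every accelerated scheme with memory $M$, $K^k\subset V^k$ and no corrections, satisfies

$$\mathcal I(\kappa,\varepsilon)=\Theta\Big(\Big(\frac{\kappa^2}{M}+\kappa^{4/3}\Big)L\Big).$$

(iv) Let $1\le M\le\infty$. Algorithm 2 with $\ell=\min\{M,\lceil\kappa\rceil\}$ satisfies

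$$\mathcal I(\kappa,\varepsilon)=\Theta\Big(\Big(\frac{\kappa^2}{M}+\kappa\Big)L\Big).$$

*Proof.* *Upper bounds.* If $\Delta^2$ is multiplied by at most $1-1/D$ every $\ell$ iterations, where $D\ge1$, then $\mathcal I\le\ell\lceil2DL\rceil=O(\ell DL)$. For (ii) use Lemmas 1(iii) and 2. For (iii) use Lemma 4 with $\ell=\min\{M,\lceil\kappa^{2/3}\rceil\}$. For (iv) use Lemma 5.

*Lower bounds.* Whenever $N$ is free we take $N>L/\ln(1/\rho)$. Note that if $\Lambda\ge2$ and $\rho=(\Lambda-1)/(\Lambda+1)$, then $\ln(1/\rho)\le2/(\Lambda-1)\le4/\Lambda$.

For (i) with $1\le M<\infty$, apply Lemma 8 with

$$\Lambda=\max\{\kappa^2/(172M),\;\kappa/12\}\ge2 .$$

The condition number is at most $\kappa$, and at least $\Lambda L/4$ iterations are needed. A scheme with memory $0$ is also a scheme with memory $1$. If $M=\infty$, take $\Lambda=\kappa/12$ and observe that the first $N$ iterations are those of a scheme with memory $N$. This proves (i). The lower bounds in (ii) and (iv) follow, using Lemma 9 for ACIOP.

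For (iii), put $\tau=\lfloor(\kappa/2)^{2/3}\rfloor\ge6$. If $M\ge\tau$, then $\kappa^2/M=O(\kappa^{4/3})$. The system of Lemma 11 has condition number at most $\kappa$ and $\ln(1/\rho)\le34/\tau^2$. It forces at least $\tau^2L/34=\Omega(\kappa^{4/3}L)$ iterations.

If $M<\tau$, then $\kappa^2/M\ge\kappa^{4/3}$, so it suffices to prove the bound $\Omega(\kappa^2L/M)$. For accelerated schemes this follows from (i). For MP($M$), Lemma 12 with $\Lambda=\kappa^2/(16M)\ge2$ forces at least $\Lambda L/8$ iterations. □

Table 1 lists the main cases.

**Table 1.** Exact worst-case order of $\mathcal I(\kappa,\varepsilon)/\ln(1/\varepsilon)$.

| Method | Order |
|---|---|
| ACEOP | $\kappa^2$ |
| ACEOP with all earlier $H^j$ and $T^j$ stored | $\kappa^2$ |
| Projection onto the constraints violated in the last $M$ iterations | $\kappa^2/M+\kappa^{4/3}$ |
| Projection onto all constraints ever violated | $\kappa^{4/3}$ |
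| Algorithm 2 with $\ell=\min\{M,\lceil\kappa\rceil\}$ | $\kappa^2/M+\kappa$ |

## 3. Conclusions

The one-step improvement proved for ACEOP cannot be turned into a better worst-case order, even by keeping every aggregated and separating halfspace. Keeping the individual constraints of the last $M$ iterations gains a factor of order $\min\{M,\kappa^{2/3}\}$. In Algorithm 2, the deeper hyperplane of Echebest et al. raises this factor to $\min\{M,\kappa\}$, and no accelerated scheme with memory $M$ does better.

These statements count iterations and ignore the cost of projecting onto the stored constraints. The hard systems have a single solution, and in Lemmas 8 and 11 their dimension grows with the number of iterations. We have not determined the worst case in a fixed dimension or under an interior point assumption. Relaxed steps, other aggregation weights, and the positive tolerance $\theta$ used in the original implementation of ACIOP are also not covered.
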